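# Inferring a Simplest DFA with Logarithmically Many SAT Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avellaneda and Petrenko proposed to infer, from positive examples, a Deterministic Finite Automaton (DFA) whose language is minimal for inclusion among the consistent DFAs with at most $n$ states. The known bound on the number of SAT calls made by their algorithm is exponential in $n$. Bordais and Neider reduced the number of calls to $O(n\log|\Sigma|)$, which can be linear in the size $N$ of the input.

We show that $O(\log N)$ calls suffice, or a single MaxSAT call with polynomially bounded weights. The method compares automata only on concatenations of at most six factors of the examples. It also decides uniqueness with one more call, yields a characteristic sample of polynomial size for prefix-closed languages, and allows negative examples. With one negative example the problem is complete for $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$, and our number of calls is optimal up to a constant factor unless the polynomial hierarchy collapses. Under the same assumption, more than $\log_2(n/6)$ calls are needed with positive examples only.

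**Keywords:** Grammatical Inference, DFA, Positive Examples, Language Minimality, SAT Solving, Query Complexity.

## 1. Introduction

Observing a system tells us which strings it can produce, but not which strings it cannot. Gold (1967) proved that such data do not suffice to identify the regular languages in the limit. Avellaneda and Petrenko (2019) obtained a solvable problem by fixing a bound $n$ on the number of states and asking for a *simplest $n$-conjecture*: a DFA within this bound that accepts the examples and whose language is minimal for inclusion. Their main theorem (Theorem 4) states that an incremental SAT procedure finds one. Termination holds because every call eliminates a candidate, which bounds the number of calls exponentially in $n$.

Two later works improved the procedure. Roy et al. (2023) encode strict inclusion in the formula, so that every successful call shrinks the language. Their bound on the number of calls is still exponential. Bordais and Neider (2025, Proposition 10) minimize the number of accepted strings of length at most $2n-2$ by binary search. This takes about $(2n-1)\log_2|\Sigma|$ calls, the best earlier bound that we know of. They prove that the decision version of this minimization is NP-complete, and they leave open whether finding a simplest conjecture admits a more efficient solution.

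We keep their idea of a binary search on a numerical cost. To need only logarithmically many calls, the cost must take polynomially many values. For subsets of a polynomial-size set, cardinality is such a cost (see Chen and Toda, 1995). However, the languages of $n$-state DFAs form chains of exponential length, so no such cost can decrease along every strict inclusion.

Our cost fails to detect many strict inclusions, but its minimizers are nevertheless simplest. The proof is an exchange argument. If two conjectures differ in a way that the cost cannot see, then one of them spends states on that difference. We remove those states and use fewer new ones to reject a string that the cost does see. This gives an algorithm with at most $18\log_2N+5$ calls on inputs of size $N$, an exponential improvement in the worst case. The result concerns the number of calls. Our formulas have polynomial size of high degree, and we make no claim about practical running time.

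Section 2 fixes the terminology and Section 3 proves the main theorem. Sections 4 and 5 apply it to uniqueness and to characteristic samples. Section 6 proves the lower bounds, and Section 7 states what remains open.

## 2. Definitions

Let $\mathcal A=(Q,\Sigma,\delta,q_0,F)$ be a DFA with a partial transition function, extended to strings as usual. We write $|\mathcal A|$ for $|Q|$ and $L(\mathcal A)$ for its language. The DFA is *trim* if each state lies on an accepting run, and *minimal* if no DFA with fewer states has the same language. A *factor* of a string is a contiguous substring.

A *sample* is a pair $S=(S_+,S_-)$ of finite sets of strings with $S_+\neq\emptyset$. A DFA is *consistent* with $S$ if it accepts all of $S_+$ and none of $S_-$. The problem of Avellaneda and Petrenko is the case $S_-=\emptyset$. The *size* $N$ of $S$ is $|\Sigma|$ plus the number of distinct prefixes of strings in $S_+\cup S_-$.

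Conventions for counting states differ, and we treat three of them together.

**Definition 1** *An* $n$-conjecture *for $S$ is a DFA consistent with $S$ that*

- *in the* prefix-closed model, *has at most $n$ states, all accepting;*
- *in the* general model, *has at most $n$ states;*
- *in the* complete model, *has fewer than $n$ states, or has $n$ states and a total transition function.*

The first model is that of Avellaneda and Petrenko. The third gives exactly the languages of consistent complete DFAs with at most $n$ states, as used by Bordais and Neider, since a spare state can serve as a sink.

In every model, trimming an $n$-conjecture gives an $n$-conjecture. Moreover, every consistent DFA with fewer than $n$ states is an $n$-conjecture, provided in the first model that all its states accept. The constructions of Section 3.2 preserve the property that all states accept.

**Definition 2** *An $n$-conjecture $\mathcal A$ is* simplest *if it is a minimal DFA and no $n$-conjecture $\mathcal B$ satisfies $L(\mathcal B)\subsetneq L(\mathcal A)$.*

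If $n\ge N$ and a conjecture exists, minimizing the prefix tree of $S_+$ solves the problem. We therefore assume $n<N$.

The *output* $o_{\mathcal A}(q,w)$ is $0$ if $\delta(q,w)$ is undefined, $1$ if it is a non-accepting state, and $2$ if it is an accepting state. We abbreviate $o_{\mathcal A}(q_0,w)$ to $o_{\mathcal A}(w)$. Trimming never increases $o_{\mathcal A}(w)$. In a trim DFA, $o_{\mathcal A}(w)\geq1$ exactly when $w$ is a prefix of an accepted string. Hence, for trim DFAs,

$$L(\mathcal B)\subseteq L(\mathcal A)\quad\Longrightarrow\quad o_{\mathcal B}(w)\le o_{\mathcal A}(w)\ \text{ for all } w. \tag{1}$$

A *SAT call* returns a satisfying assignment of a formula or reports that there is none. An algorithm must be correct and respect its bounds whichever assignments are returned. The search problems solvable in polynomial time with logarithmically many such calls form the class $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$ (Buss et al., 1993).

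## 3. Inference with Few SAT Calls

Section 3.1 gives the algorithm and derives its correctness from a structural theorem. Section 3.2 proves that theorem, and Section 3.3 describes the formulas.

### 3.1. Inference algorithm

Let $T$ consist of the letters of $\Sigma$ and all factors of strings in $S_+\cup S_-$, including $\epsilon$. A factor is determined by two prefixes, so $|T|\le N^2$. Let $T^k$ be the set of concatenations of $k$ members of $T$. It is closed under taking factors, and $T^k\subseteq T^{k+1}$. Put

$$\omega_k(\mathcal A)=\sum_{w\in T^k}o_{\mathcal A}(w),\qquad M=2|T^6|+1,\qquad K=(2|T^3|+1)M.$$

**Definition 3** *The* cost *of $\mathcal A$ is $M\omega_3(\mathcal A)+\omega_6(\mathcal A)$. An $n$-conjecture of least cost is* optimal.

Thus an optimal conjecture minimizes $\omega_3$ first and $\omega_6$ second, and it stays optimal when trimmed. Every cost lies in $\{0,\dots,K-1\}$, and $K\le 9N^{18}$.

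**Algorithm 1:** Binary search for a simplest $n$-conjecture

**Input:** A sample $S$ and an integer $n$
**Output:** A simplest $n$-conjecture for $S$, or *None* if there is no $n$-conjecture

```
Function Simplest(S, n):
    low ← 0;  high ← K;  A ← None
    while low < high do
        t ← ⌊(low + high)/2⌋
        ask the solver for an n-conjecture of cost at most t
        if it returns a DFA B then A ← B; high ← t
        else low ← t + 1
    if A = None then return None
    return the minimal DFA of L(A)
```

**Theorem 4** *In each of the three models, the language of every optimal $n$-conjecture is minimal for inclusion among the languages of $n$-conjectures. Algorithm 1 returns a simplest $n$-conjecture whenever an $n$-conjecture exists. It makes at most $18\log_2N+5$ SAT calls, and otherwise runs in time polynomial in $N$.*

**Proof** Let $\mathcal A$ be optimal and let $\mathcal B$ be an $n$-conjecture with $L(\mathcal B)\subseteq L(\mathcal A)$. We may assume that both are trim. By (1), $o_{\mathcal B}\le o_{\mathcal A}$ everywhere. A strict inequality on a string of $T^6$ would give $\mathcal B$ a smaller cost. So the outputs agree on $T^6$, and $\mathcal B$ is optimal too. Theorem 8 below then gives $L(\mathcal B)=L(\mathcal A)$.

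Throughout the loop, no conjecture has cost below *low*, and the stored conjecture has cost at most *high*. If none is stored, *high* equals $K$. The loop therefore ends with an optimal conjecture if there is one. It makes at most $\lceil\log_2(K+1)\rceil\le 18\log_2N+5$ calls. The formulas are built in polynomial time in Section 3.3, and minimization takes polynomial time. ■

In particular, $O(\log n)$ calls suffice for samples of size polynomial in $n$. For a very large positive sample, one can run whichever of Algorithm 1 and the method of Bordais and Neider has the smaller bound.

**Example 1** *Let $\Sigma=\{0,1\}$, $S_+=\{0^r\}$, $S_-=\emptyset$ and $n=r+1$. For $w\in\Sigma^r$, let $L_w$ be the set of prefixes of the strings whose first $r$ letters are lexicographically at most $w$. It is accepted with one state for each proper prefix of $w$ and one state that accepts everything. These languages form a chain of $2^r$ conjectures, although $N=r+3$. For $r\geq 7$, the two largest agree on $T^6$, whose strings contain at most six 1s. So $T^6$ does not distinguish arbitrary conjectures, and optimality is essential in what follows.*

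### 3.2. Removing states and reusing them

**Lemma 5** *In a trim optimal $n$-conjecture, every state is reached by a prefix of a positive example.*

**Proof** Let $Q'$ be the set of states reached by such prefixes. If $Q'\ne Q$, some transition leaves $Q'$. So there are a prefix $u$ of a positive example and a letter $a$ such that $ua$ reaches a state outside $Q'$. The restriction to $Q'$ is an $n$-conjecture. No output increases, and the output of $ua\in T^2$ falls to $0$. This contradicts optimality. ■

The next lemma removes states. It is a version of the construction of an automaton from an observation table with suffix-closed columns (Gold, 1978; Angluin, 1987). The equivalence in it need not be compatible with the transitions.

**Lemma 6** *Call two states of $\mathcal A$ equivalent if they have the same outputs on $T^3$. If there are $c$ classes, then some DFA $\mathcal C$ with $c$ states satisfies $o_{\mathcal C}(z)=o_{\mathcal A}(z)$ for all $z\in T^3$.*

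**Proof** Choose a representative in each class, and let $\rho(q)$ be the representative of $q$. The states of $\mathcal C$ are the representatives, accepting as in $\mathcal A$. The initial state is $\rho(q_0)$, and $\delta_{\mathcal C}(p,a)=\rho(\delta_{\mathcal A}(p,a))$, undefined when $\delta_{\mathcal A}(p,a)$ is.

We show by induction on $|z|$ that $o_{\mathcal C}(p,z)=o_{\mathcal A}(p,z)$ for every representative $p$ and every $z\in T^3$. This is clear for $z=\epsilon$. Let $z=az'$, so that $z'\in T^3$. If $\delta_{\mathcal A}(p,a)$ is undefined, both outputs are $0$. If it equals $q$, then

$$o_{\mathcal C}(p,z)=o_{\mathcal C}(\rho(q),z')=o_{\mathcal A}(\rho(q),z')=o_{\mathcal A}(q,z')=o_{\mathcal A}(p,z).$$

Taking $p=\rho(q_0)$ proves the lemma. ■

To reuse states, we apply the pattern matching automaton of Knuth et al. (1977) to sequences of transitions. A transition determines its target, so the numbers of states add instead of multiplying.

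**Lemma 7** *Let $o_{\mathcal C}(uy)\ge1$ with $y\ne\epsilon$. There is a DFA $\mathcal D$ with $|\mathcal C|+|y|-1$ states such that $o_{\mathcal D}(uy)=0$ and $o_{\mathcal D}(w)\le o_{\mathcal C}(w)$ for all $w$, with equality whenever $y$ is not a factor of $w$.*

**Proof** Let $e_1\cdots e_k$, where $k=|y|$, be the transitions that $\mathcal C$ takes on $y$ after reading $u$. The states of $\mathcal D$ are the pairs $(p,0)$ for the states $p$ of $\mathcal C$, and the pairs $(p_i,i)$ for $1\le i<k$, where $p_i$ is the target of $e_i$. A pair is accepting if its first component is. The initial state is $(q_0,0)$.

Consider a state $(p,i)$ and a transition $e=(p\xrightarrow{a}p')$ of $\mathcal C$. Let $i'$ be the length of the longest suffix of $e_1\cdots e_ie$ that is a prefix of $e_1\cdots e_k$. If $i'<k$, add the transition $(p,i)\xrightarrow{a}(p',i')$. Its target is a state of $\mathcal D$, because $i'>0$ implies $e=e_{i'}$. There are no other transitions.

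By induction, the first component follows the run of $\mathcal C$, and the second is the length of the longest suffix of that run that is a prefix of $e_1\cdots e_k$. Hence $o_{\mathcal D}(w)=0$ if the run of $\mathcal C$ on $w$ contains $e_1\cdots e_k$ as a factor, and $o_{\mathcal D}(w)=o_{\mathcal C}(w)$ otherwise. ■

We now combine the two operations. We count states by Moore's (1956) refinement argument. We split a string into an access part, a middle part and a test suffix, as in conformance testing (Vasilevskii, 1973; Chow, 1978).

**Theorem 8** *Two trim optimal $n$-conjectures with the same outputs on $T^6$ accept the same language.*

**Proof** Suppose that $\mathcal A$ and $\mathcal B$ are such conjectures and $L(\mathcal A)\neq L(\mathcal B)$. On the disjoint union of their state sets, write $p\sim_iq$ if $p$ and $q$ have the same outputs on $\Sigma^{\le i}T^3$. Then $\sim_{i+1}$ refines $\sim_i$.

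Moreover, $p\sim_{i+1}q$ holds exactly when $p\sim_0q$ and, for every letter, the two successors are either both undefined, or both defined and related by $\sim_i$. Thus $\sim_i$ determines $\sim_{i+1}$. Once two consecutive relations coincide, all later ones coincide with them.

For a prefix $u$ of a positive example, let $\mathcal A(u)$ and $\mathcal B(u)$ be the states it reaches. Let $j$ be the least integer such that $\mathcal A(u)\not\sim_j\mathcal B(u)$ for some such $u$. It exists because the languages differ and $u=\epsilon$ is allowed. Fix such a $u$. By minimality of $j$, there are $x$ with $|x|=j$ and $z\in T^3$ such that

$$o_{\mathcal A}(uxz)\ne o_{\mathcal B}(uxz).$$

By symmetry we may assume that the left side is nonzero.

*A string to forbid.* We have $uxz\notin T^6$, $u\in T$ and $z\in T^3$. Hence $x\notin T^2$, and in particular $j\ge3$. Let $y$ be the shortest prefix of $x$ outside $T$. It is a member of $T$ followed by a letter, so $y\in T^2$ and $y\neq x$. Therefore

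$$1\le |y|\le j-1,\qquad uy\in T^3,\qquad o_{\mathcal A}(uy)\ge1. \tag{2}$$

*States to remove.* Let $c$ be the number of classes of $\sim_0$. Since $\sim_j$ differs from $\sim_{j-1}$, each of $\sim_1,\dots,\sim_{j-1}$ strictly refines its predecessor. So $\sim_{j-1}$ has at least $c+j-1$ classes.

By Lemma 5, each state of $\mathcal B$ equals $\mathcal B(v)$ for a prefix $v$ of a positive example, and $\mathcal B(v)\sim_{j-1}\mathcal A(v)$ by the choice of $j$. Thus every class of $\sim_{j-1}$ contains a state of $\mathcal A$, and

$$c+j-1\le|\mathcal A|. \tag{3}$$

*The exchange.* Lemma 6 gives a DFA $\mathcal C$ with at most $c$ states and the same outputs as $\mathcal A$ on $T^3$. By (2), Lemma 7 applies to $\mathcal C$, $u$ and $y$. By (2) and (3), the resulting DFA satisfies

$$|\mathcal D|\le c+|y|-1\le c+j-2<|\mathcal A|\le n.$$

Every string of the sample belongs to $T$, and none has $y$ as a factor, since $y\notin T$. So $\mathcal D$ has the same outputs as $\mathcal A$ on the sample, and it is an $n$-conjecture. On $T^3$ we have $o_{\mathcal D}\le o_{\mathcal A}$, with strict inequality at $uy$. Hence $\omega_3(\mathcal D)<\omega_3(\mathcal A)$, which contradicts the optimality of $\mathcal A$. ■

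### 3.3. Encoding conjectures and costs

Number the states $0,\dots,n-1$, with $0$ initial. Variables $d_{p,a,q}$ describe the transitions, with at most one true variable for each pair $(p,a)$. Variables $f_q$ mark the accepting states. For $w\in T^6$, the variable $v_{w,q}$ says that $w$ reaches $q$. We fix $v_{\epsilon,q}$ to be true exactly for $q=0$, and for the strings of the prefix-closed set $T^6$ we require

$$v_{wa,q}\Leftrightarrow\bigvee_p(v_{w,p}\wedge d_{p,a,q}),\qquad g_w\Leftrightarrow\bigvee_qv_{w,q},\qquad h_w\Leftrightarrow\bigvee_q(v_{w,q}\wedge f_q).$$

We add $h_w$ for $w\in S_+$ and $\neg h_w$ for $w\in S_-$. In the prefix-closed model all $f_q$ are true. In the complete model we require that the transition function is total or that some non-initial state has no incoming transition, in which case that state is discarded.

The output of $w$ is $g_w+h_w$. The cost is thus a sum of these variables, with coefficient $M+1$ for $w\in T^3$ and $1$ otherwise. A circuit of polynomial size compares this sum with $t$, and auxiliary variables turn all constraints into polynomially many clauses.

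**Corollary 9** *A simplest $n$-conjecture can be found in polynomial time with one MaxSAT call with polynomially bounded weights, or with one round of polynomially many independent SAT calls.*

**Proof** For the first claim, replace the comparison with $t$ by soft clauses $\neg g_w$ and $\neg h_w$, weighted by their coefficients. For the second, submit all thresholds $t<K$ together. Both methods find an optimal conjecture, and Theorem 4 applies. ■

## 4. Uniqueness

To test whether a simplest conjecture is unique, Avellaneda and Petrenko (2019, Algorithm 2) rerun their inference once for each negative example that it generated. With Algorithm 1, the inference and the test together take logarithmically many calls. Recall that $\Theta_2^p$ is the class of problems decidable in polynomial time with logarithmically many yes/no queries to an NP oracle.

**Theorem 10** *Whether a sample has exactly one simplest $n$-conjecture, up to isomorphism, can be decided in polynomial time with at most $18\log_2N+6$ yes/no queries to SAT. In particular, this problem is in $\Theta_2^p$.*

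**Proof** The binary search needs only yes/no answers to find the least cost $t^*$, or to find that no conjecture exists. We then ask whether there are $n$-conjectures $\mathcal A$ and $\mathcal B$ such that $\mathcal A$ has cost $t^*$ and $L(\mathcal A)\not\subseteq L(\mathcal B)$. This is an NP query, since inclusion of DFAs is decidable in polynomial time.

By Theorem 4, any such $L(\mathcal A)$ is minimal in the finite family of languages of $n$-conjectures. It is the only minimal member exactly when it is contained in every member. So the solution is unique exactly when the answer is no. ■

## 5. Characteristic Samples

The algorithm of Avellaneda and Petrenko also returns negative examples that, together with $S_+$, determine the inferred DFA (their Theorem 6). Their number is bounded through the number of iterations. We obtain a polynomial bound with no further call.

**Theorem 11** *In the prefix-closed model, let $\mathcal A$ be the result of Algorithm 1 and let $S'_-=T^6\setminus L(\mathcal A)$. Then $|S'_-|\le N^{12}$, and every $n$-conjecture for $(S_+,S'_-)$ accepts exactly $L(\mathcal A)$.*

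**Proof** Costs refer to the original sample $S$. In this model accepted strings have output $2$ and all others have output $0$, so the cost depends only on the language and $\mathcal A$ is optimal. Let $\mathcal B$ be a trim $n$-conjecture for $(S_+,S'_-)$. Since $S_-\subseteq S'_-$, it is an $n$-conjecture for $S$. It satisfies $o_{\mathcal B}\le o_{\mathcal A}$ on $T^6$, and optimality forces equality there. Theorem 8 gives $L(\mathcal B)=L(\mathcal A)$. ■

## 6. Lower Bounds

In this section the alphabet is part of the input. We work in the prefix-closed model and treat the other two at the end.

We reduce from the problem LastSat. Its input is a sequence $\varphi_1,\dots,\varphi_m$ of 3-CNF formulas. Its output is the largest $t$ for which $\varphi_t$ is satisfiable, with a satisfying assignment, or $0$ if there is no such $t$.

### 6.1. Encoding a sequence of formulas

As in hardness proofs for DFA consistency (see Lingg et al., 2024), powers of one letter name the states and other transitions store truth values. Here we must also ensure that satisfying a later formula always allows a strictly smaller language.

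Let the formulas have disjoint nonempty sets of variables $X_1,\dots,X_m$, with union $X$. Take $\Sigma=\{a\}\cup X$ and any $n\ge6m$. Put

$$b_t=3t-3,\qquad s_t=3t-1,\qquad z_t=a^{n-1-b_t},\qquad d(p,y)=\min(p,b_j)\ \text{ for }y\in X_j,$$

and let $s_0=-1$. For a variable in $X_t$, the *code* of false is $b_t+1$ and the code of true is $b_t+2=s_t$. Let $S_+$ consist of all prefixes of the following strings, where $0\le p<n$ and $1\le t\le m$.

- **(A)** For $y\in X_t$: the string $a^p\,y\,a^{n-1-d(p,y)}$ if $p\ne s_t$, and the string $a^{s_t}\,y\,a^{n-1-s_t}$.
- **(B)** For $y\in X$, $x\in X_t$ and $0\le q\le s_t$: the string $a^p\,y\,a^{s_t-q}\,x\,z_t$, provided that either $q<d(p,y)$, or $y\in X_t$ and $(p,q)=(s_t,b_t)$.
- **(C)** For each clause of $\varphi_t$, with variables $y_1,y_2,y_3$: the string
$$a^{s_t}\,y_1\,a^{s_t-c_1}\,y_2\,a^{s_t-c_2}\,y_3\,a^{s_t-c_3}\,y_1\,z_t,$$
where $c_i$ is the code of the value that falsifies the $i$-th literal.

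We use two samples:

$$S^{(1)}=(S_+,\{a^n\}),\qquad S^{(0)}=\bigl(S_+\cup(\Sigma^{\le n}\setminus\{a^n\}),\ \emptyset\bigr).$$

A *standard* DFA is specified by a set $I$ of indices and a satisfying assignment of $\varphi_t$ for each $t\in I$. Its states are $0,\dots,n-1$, all accepting, with $0$ initial. It has $\delta(p,a)=p+1$ for $p<n-1$, and $\delta(n-1,a)$ is undefined. For $t\in I$ and $y\in X_t$, the state $\delta(s_t,y)$ is the code of the value of $y$. In all other cases $\delta(p,y)=d(p,y)$.

**Lemma 12** *Every standard DFA is an $n$-conjecture for both samples.*

**Proof** Transitions on $X$ are always defined and never increase the state. Hence $a^n$ is the only rejected string of length at most $n$. The strings (A) are accepted by construction.

In (B) and (C), a letter of $X$ leads to a state at most $s_m$, and at most $s_m$ letters $a$ come before the next letter of $X$. Since $2s_m<n$, the run is defined up to the suffix $z_t$. It remains to see that the last letter of $X$ leads to a state at most $b_t$. This can fail only if $t\in I$ and that letter is read in state $s_t$. So let $t\in I$.

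In (B) we have $\delta(p,y)>q$, so $x$ is read in a state greater than $s_t$. In (C), let the $i$-th literal be the first satisfied one. Then $y_1,\dots,y_i$ are read in state $s_t$. The next letter of $X$ is read in state $s_t\pm1$ and leads to $b_t$. Every later letter of $X$ is read in state $b_t$ or $b_t+1$ and also leads to $b_t$. ■

**Lemma 13** *From any simplest $n$-conjecture for $S^{(1)}$ or for $S^{(0)}$, a solution of LastSat can be computed in polynomial time.*

**Proof** Let $\mathcal A$ be such a conjecture, with transition function $\delta$. We first check that it rejects $a^n$. For $S^{(1)}$ this is required. For $S^{(0)}$, the standard DFA with $I=\emptyset$ shows that $L(\mathcal A)\neq\Sigma^*$. So $\mathcal A$ rejects a string of length at most $n$, which can only be $a^n$.

Since $a^{n-1}$ is accepted and $a^n$ is not, the strings $a^0,\dots,a^{n-1}$ reach distinct states. We name them $0,\dots,n-1$. By (A), all transitions on $X$ are defined, and for $y\in X_t$,

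$$\delta(p,y)\le d(p,y)\ \text{ if }p\ne s_t,\qquad \delta(s_t,y)\le s_t. \tag{4}$$

Call $t$ *active* if $\delta(s_t,x)>b_t$ for some $x\in X_t$. In that case $xz_t$ is rejected from $s_t$, so the first case of (B) gives

$$\delta(p,y)<d(p,y)\ \Longrightarrow\ \delta(p,y)>s_t\qquad\text{for all }p\text{ and all }y\in X. \tag{5}$$

Let $t$ be active and $y\in X_t$. Then (5) gives $\delta(s_t,y)\ge b_t$, and the second case of (B) excludes equality. By (4), $\delta(s_t,y)$ is a code. These codes form a satisfying assignment of $\varphi_t$, because the string (C) of a falsified clause would be rejected.

Let $r$ be the largest active index, or $0$ if there is none. Then (5) holds with $s_r$, trivially so if $r=0$. It remains to show that no $\varphi_t$ with $t>r$ is satisfiable.

Suppose that one is. Let $\mathcal G$ be the standard DFA that uses the assignments of $\mathcal A$ at the active indices and a satisfying assignment at $t$. Write $p\preceq p'$ if $p=p'$ or $s_r<p<p'$. We claim that if $p\preceq p'$ and $\mathcal G$ has a transition from $p'$ on some letter, then $\mathcal A$ has one from $p$, and the two targets are again related by $\preceq$. For the letter $a$ this is clear. Let $y\in X_j$.

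- Suppose $j\le r$. Then $d(\cdot,y)\le b_j<s_r$, so (5) gives $\delta(\cdot,y)\ge d(\cdot,y)$. By (4) and the choice of $\mathcal G$, the letter $y$ acts by the same map in both automata. This map is constant on the states above $s_r$, so the two targets are equal.
- Suppose $j>r$. Then $j$ is not active, so
$$\delta(p,y)\le d(p,y)\le d(p',y)\le\delta_{\mathcal G}(p',y).$$
If $\delta(p,y)>s_r$, the claim follows. Otherwise (5) gives $\delta(p,y)=\min(p,b_j)\le s_r$. Since $b_j>s_r$, we get $p\le s_r$. Thus $p'=p$, and both targets equal $p$.

The claim gives $L(\mathcal G)\subseteq L(\mathcal A)$. For $x\in X_t$, the string $a^{s_t}xz_t$ is accepted by $\mathcal A$ and rejected by $\mathcal G$. By Lemma 12, $\mathcal A$ is not simplest, a contradiction. ■

### 6.2. Counting the calls

We use a standard device from the study of bounded queries (see Buss et al., 1993). Consider an algorithm with a polynomial time bound that makes at most $c$ calls. A *trial run* is a terminating execution within these bounds in which positive answers carry correct assignments, while negative answers may be wrong. Its *rank* is the sequence of answers, with $1$ for positive, padded on the right with zeros to $c$ bits and read as a binary number. Trial runs can be verified in polynomial time.

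A trial run of maximum rank for its input contains no wrong answer. Otherwise, correcting its first wrong answer and continuing truthfully would give a larger rank.

**Theorem 14** *Finding a simplest $n$-conjecture for a sample with one negative example is complete for $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$, under polynomial-time reductions that map instances forward and arbitrary solutions back.*

**Proof** Membership is Theorem 4. For hardness, take an algorithm with logarithmically many calls, say $c$, and an input. For $1\le t\le2^c$, the Cook–Levin construction gives a 3-CNF formula $\varphi_t$ whose satisfying assignments describe the trial runs of rank $t-1$. A solution of LastSat describes a run with no wrong answer, and so gives a correct output. Finally, $S^{(1)}$ with $n=6m$ can be built in polynomial time, and Lemma 13 applies. ■

The next lemma is an instance of Kadin's (1988) easy/hard argument. We include the proof because our calls return assignments.

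**Lemma 15** *Let $m=m(\ell)$ be a polynomial with positive integer values, possibly constant. Suppose that, for all large $\ell$, an algorithm solves LastSat on $m$ formulas of length at most $\ell$ in time polynomial in $\ell$ with at most $\log_2m$ calls. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

**Proof** Fix $\ell$ and let $c=\lfloor\log_2m\rfloor$. All formulas below have length at most $\ell$. Call a sequence $H$ of $i\le m$ unsatisfiable formulas *hard* if every trial run on every input ending with $H$ has rank less than $2^c-i$. The empty sequence is hard. No sequence of length $m$ is hard, since $2^c\le m$. Choose a hard $H$ of maximum length $i<m$, and let $r=2^c-i-1$.

We claim that a formula $\psi$ is unsatisfiable exactly when some input ending with $(\psi,H)$ has a trial run of rank $r$ that outputs an index less than $m-i$.

Since $H$ is hard, any trial run of rank $r$ on such an input has maximum rank, so its output is correct. As $\psi$ is in position $m-i$, an output below $m-i$ shows that $\psi$ is unsatisfiable. Conversely, let $\psi$ be unsatisfiable. Then $(\psi,H)$ is not hard, so some input ending with it has a trial run of rank at least $r$, hence exactly $r$. The output of this run is correct, and therefore less than $m-i$.

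This is an NP test for unsatisfiability, with $H$ as advice. ■

**Theorem 16** *Unless the polynomial hierarchy collapses, no polynomial-time algorithm finds a simplest $n$-conjecture*

1. *with at most $\frac16\log_2N$ SAT calls, for samples with one negative example; or*
2. *with at most $\log_2(n/6)$ SAT calls, for samples without negative examples, where $n\ge6$ is any fixed integer.*

**Proof** If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the polynomial hierarchy collapses to its third level (Yap, 1983). It therefore suffices to derive the hypothesis of Lemma 15 from either algorithm, using Lemma 13.

For the first claim, take $m=\ell^3$ and $n=6m$. We have $|X|\le m\ell$. There are $O(n^2|X|^2+m\ell)=O(m^4\ell^2)$ strings of types (A), (B) and (C), each of length $O(m)$. So $S^{(1)}$ has size $N=O(m^5\ell^2)=O(\ell^{17})$. For large $\ell$ this is at most $m^6$, and then $\frac16\log_2N\le\log_2m$.

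For the second claim, take $m=\lfloor n/6\rfloor$. Since $n$ is fixed, $S^{(0)}$ can be built in polynomial time. A number of calls $c\le\log_2(n/6)$ satisfies $2^c\le m$. ■

Theorems 14 and 16 carry over to the other models. The positive sets of both samples are prefix-closed. Deleting the non-accepting states of a conjecture therefore preserves consistency, and it does not enlarge the language. Also, a complete DFA without a non-accepting state is equivalent to a one-state DFA. It follows that the minimal languages for these samples are the same in the prefix-closed model with bound $n$, the general model with bound $n$, and the complete model with bound $n+1$.

## 7. Conclusions

We showed that a simplest $n$-conjecture can be found by minimizing a cost defined on polynomially many strings, fixed in advance by the sample. This lowers the worst-case number of SAT calls from polynomial to logarithmic in the size of the input. The same argument places uniqueness in $\Theta_2^p$ and gives characteristic samples of polynomial size in the prefix-closed model.

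When one negative example is allowed, the number of calls needed is $\Theta(\log N)$ unless the polynomial hierarchy collapses. For positive examples alone our bounds do not match: the lower bound is logarithmic in $n$, while the upper bound is logarithmic in $N$. We do not know whether $O(\log n)$ calls suffice for every sample. It is also open whether $T^3$ and $T^6$ can be replaced by sets small enough for practical use.
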